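# Optimal estimation of community sizes under severe degree heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many members does each community of a network have? Under severe degree heterogeneity many nodes have few edges or none, and they must be counted too. We study this question in the degree-corrected mixed membership (DCMM) model. For individual memberships, Ke and Wang showed that one method nearly matches an oracle who knows the degree parameters $\theta_i$, whatever their distribution $F_n$. We show that no such method exists for community sizes, and we determine the cost of not knowing $\theta$.

When each $\theta_i$ is known to a given relative precision, we give upper and lower bounds for an arbitrary lower tail of $F_n$. For a Gamma profile and pure memberships they match up to a logarithm, and the optimal exponent has infinitely many phase transitions. When only $F_n$ is known, we find the minimax rate, and in degree-balanced networks the exact constant. An estimator that uses neither $\theta$ nor $F_n$ attains this rate.

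**Keywords.** DCMM, isolated nodes, least-favorable configuration, optimal adaptivity, sharp minimax constant.

## 1 Introduction

Among the first things reported about a network is how large its communities are. Let $A$ be the adjacency matrix of an undirected network with $n$ nodes and $K$ communities, and let the probability vector $\pi_i\in\mathbb R^K$ be the membership of node $i$. The vector of community sizes is
$$\nu=\sum_{i=1}^n\pi_i .$$

The obvious estimator adds up estimated memberships. Ke and Wang (2022) found the optimal rate for estimating the $\pi_i$. Their method, Mixed-SCORE-Laplacian (MSL), is *optimally adaptive*: it comes within a logarithmic factor of the minimax rate for a given degree vector, without knowing that vector.

MSL assigns the uniform membership to the nodes of lowest degree. Little more can be done for any one of them. But these nodes contribute as much to $\nu$ as the hubs do, and they need not be spread over the communities as the hubs are. We ask how well they can be counted, and whether optimal adaptivity survives.

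### 1.1 The model and the optimal rates for community sizes

In the DCMM model (Jin, Ke and Luo, 2024), the $A_{ij}$, $i<j$, are independent Bernoulli variables with means
$$\Omega_{ij}=\theta_i\theta_j\,\pi_i'P\pi_j,$$
where $P$ is symmetric and non-singular with unit diagonal. We call this the *mixed* model. In the *pure* model (Karrer and Newman, 2011), every $\pi_i$ is a coordinate vector.

Let $\bar\theta$ be the mean of the $\theta_i$, and let $F_n$ be the empirical distribution function of the $\theta_i/\bar\theta$. Put
$$V=\|\theta\|_1,\qquad \lambda_i=V\theta_i,\qquad D=n\bar\theta^2,\qquad N(s)=\#\{i:\lambda_i\le s\}=nF_n(s/D),\qquad N=N(1).$$
Then $\lambda_i$ is the order of the expected degree of node $i$, and $D$ is the order of the average degree.

Our loss is $\min_T\|T\hat\nu-\nu\|_\infty$, where $T$ permutes the communities. For a set $\mathcal T$ of degree vectors, let $R(\mathcal T)$ be the minimax expected loss when the degree vector ranges over $\mathcal T$ and $(\Pi,P)$ ranges over the class in Section 3. We consider
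$$\mathcal T_\eta=\{\theta':|\theta_i'/\theta_i-1|\le\eta\ \text{for all }i\},\qquad \mathcal T_{\rm perm}=\{\text{permutations of }\theta\}.$$
Here $R(\mathcal T_0)$ is the analogue of Ke and Wang's $\theta$-specific benchmark. Under $\mathcal T_{\rm perm}$, the statistician knows $\bar\theta$ and $F_n$ exactly.

For illustration, take their example of a Gamma profile with shape $\alpha<1$. Then $N\asymp nD^{-\alpha}$ is the order of the number of isolated nodes. In the pure model we obtain the following rates, the first two up to a factor $\log n$.

| What is known | Minimax risk |
|---|---|
| $\theta$ | $N^{1/(1+\alpha)}$ |
| each $\theta_i$, up to a factor $1\pm N^{-\kappa}$ | $N^{\gamma(\kappa)}$ |
| only $F_n$ and $\bar\theta$, or not even these | $N/(\log N)^{\alpha}$ |

The exponent in the second row is
$$\gamma(\kappa)=\max_{r=0,1,2,\dots}\frac{r+1-\kappa r(r+1-\alpha)}{r+1+\alpha}.\tag{1.1}$$
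It is piecewise linear with infinitely many pieces, and it tends to $1$ as $\kappa\downarrow0$. It equals the oracle exponent $1/(1+\alpha)$ if and only if $\kappa\ge\alpha/[(1+\alpha)(2-\alpha)]$.

Hence no estimator of $\nu$ is optimally adaptive, even on a neighborhood of $\theta$ that shrinks at a small polynomial rate. The same holds in the mixed model when $\alpha<1/2$ and $D$ is a power of $n$. This is the range of $\alpha$ in which Ke and Wang's rate slows down.

### 1.2 A method that counts the trimmed nodes

We keep the MSL estimates for well-connected nodes. For each remaining node we form a polynomial in its edges to the well-connected part. This polynomial is useless as an estimate of $\pi_i$, and it may lie far outside the simplex. Its bias is small, however, and its noise averages out over nodes. In effect, the nodes with one, two, three or more edges stand in for the isolated ones.

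### 1.3 Connections to the literature

Without degree heterogeneity, block proportions can be estimated as if the labels were observed, once degrees grow faster than $\log n$ (Bickel et al., 2013). Minimax theory under degree heterogeneity covers labels (Gao et al., 2018), memberships (Ke and Wang, 2022), and $P$ and $\theta$ (Jiang and Fan, 2024). We know of no minimax result for $\nu$. Summing Ke and Wang's node-wise bounds gives $N(\log n)^\alpha$ in the example above, for $\alpha<1/2$.

With $\theta$ known, our estimator is a trimmed Horvitz–Thompson (1952) estimator. Slow rates caused by small known weights appear in Khan and Tamer (2010). Robins and Ritov (1997) showed that knowing the weights can be decisive. Our expansion around approximate weights is in the spirit of Robins et al. (2008).

With $\theta$ unknown, the problem is related to counting unseen species (Good and Toulmin, 1956; Wu and Yang, 2019). The closest problem outside networks is that of Ali (2026), who estimates a mean latent proportion from independent pairs of Poisson counts. That paper finds the leading term of the log-risk under fixed support bounds. Here the intensities accumulate at zero, their exact distribution is known, and the counts come from one graph with unobserved labels.

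Several of our tools are borrowed. Unbiased estimation of an approximant, paired with two moment-matched priors, goes back to Lepski, Nemirovski and Spokoiny (1999). Cai and Low (2011) obtained a sharp constant in this way, and Polyanskiy and Wu (2019) developed the underlying duality. Our square-root scale is the classical variance-stabilizing one for Poisson counts. Han and Niles-Weed (2024) use elementary symmetric polynomials to compare permutation mixtures.

Section 2 gives the algorithm and Section 3 the main results. Sections 4 and 5 prove the upper and lower bounds, and Section 6 discusses what remains open. Two lemmas are proved in the appendices.

**Notations.** Write $L=\log n$, $\theta(I)=\sum_{i\in I}\theta_i$, $\Theta=\operatorname{diag}(\theta)$, $\Pi=[\pi_1,\dots,\pi_n]'$ and $p_v(x)=e^{-x}x^v/v!$. Note that $V^2=nD$. The constants $c,C$ do not depend on $n$ and may change from line to line.

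Let $\mathcal B_\sigma$ be the space of even entire functions of exponential type at most $\sigma$ that are real and bounded on $\mathbb R$. Let $\mathcal S$ be the set of Schwartz functions $f\in\mathcal B_1$ with $f(0)=1$. Every entire $G$ of type at most $\sigma$ that is bounded on $\mathbb R$ satisfies (Boas, 1954)
$$|G(z)|\le\|G\|_\infty e^{\sigma|\operatorname{Im}z|},\qquad\|G'\|_\infty\le\sigma\|G\|_\infty.\tag{1.2}$$

We use two cutoffs. The first is a fixed $\chi\in\mathcal S$ with $|\chi|\le1$. The second is $\chi_n(x)=[\sin(x/L^2)/(x/L^2)]^{\lceil L\rceil}$. It has type $o(1)$, and for large $n$ it satisfies $|\chi_n(x)|\le n^{-10}$ when $|x|\ge L^{9/4}$.

## 2 A new algorithm

### 2.1 Reducing the bias at low-degree nodes

Suppose each node $j$ of a reference set $J$ carries a *mark* $u_j\in\mathbb R^K$, and that for a known scalar $\hat s$,
$$\sum_{j\in J}\Omega_{ij}u_j\approx\hat s\,\theta_i\pi_i,\qquad i\notin J.$$
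Fix a community $k$ and put
$$a_j=\mathbf 1'u_j,\quad b_j=u_j(k)-a_j/2,\quad\mu_i=\sum_{j\in J}\Omega_{ij}a_j,\quad y_i=\sum_{j\in J}\Omega_{ij}b_j.$$
Then $\pi_i(k)\approx\frac12+y_i/\mu_i$.

Let $U_{it}$ be the sum of $b_{j_1}a_{j_2}\cdots a_{j_t}$ over ordered $t$-tuples of distinct neighbors of $i$ in $J$. It is nearly unbiased for $y_i\mu_i^{t-1}$. For an entire $\phi$ with $\phi(0)=1$, define
$$\psi(x)=\frac{1-\phi(x)}x=\sum_{t\ge1}\psi_tx^{t-1},\qquad T_i(\phi)=\sum_{t\ge1}\psi_tU_{it}.\tag{2.1}$$
The second sum is finite. The bias of $\frac12+T_i(\phi)$ is at most about $\frac12|\phi(\mu_i)|$.

If we have a guess $\mu_i^0$ of $\mu_i$, we take $\phi(x)=(1-x/\mu_i^0)^r$. A larger $r$ lowers the bias but relies on rarer degrees, and this trade-off produces the pieces of (1.1). Without a guess, we take $\phi(x)=f(\sigma\sqrt x)$ with $f\in\mathcal S$.

### 2.2 The algorithm

The *guided* version receives the center $\theta$ and the radius $\eta$ of $\mathcal T_\eta$. The *blind* version receives no information on the degrees. Its tuning parameters are $f\in\mathcal S$, $\delta\in(0,1)$ and $\Lambda=L^g$, for a large constant $g$. In the pure model, every output of MSL is rounded to the nearest coordinate vector.

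1. Run MSL on $A$ to obtain $\tilde\pi_1,\dots,\tilde\pi_n$.

2. Choose a low-degree set $I$ and a reference set $J$.
   - *Guided:* $J=\{j:\theta_j\ge c_0\bar\theta/4\}$, with $c_0$ as in Section 3, and $I=J^c$.
   - *Blind:* put each node in a set $I_0$ independently with probability $1/\Lambda$. Among the other nodes, $I$ consists of those with at most $\Lambda$ neighbors in $I_0$, and $J$ consists of the rest.

3. Run MSL on the subnetwork $A_J$ induced by $J$, obtaining $\hat\Pi$. Among nodes whose degree in $A_J$ is at least a small constant times the average, let $j_k$ maximize $\hat\pi_j(k)$. Match label $k$ of this run with the largest coordinate of $\tilde\pi_{j_k}$.

4. Put $B=\hat\Pi'A_J\hat\Pi$. In the mixed model, let $Y$ consist of columns $j_1,\dots,j_K$ of $\hat\Pi'A_J$. In the pure model, let $Y=B$. With $\|\cdot\|_\infty$ denoting the largest absolute entry, set
$$\hat M=Y[\operatorname{diag}(Y'B^{-1}Y)]^{-1/2},\qquad\hat s=\|\mathbf 1'\hat M^{-1}\|_\infty^{-2}\,\|\mathbf 1'\hat M\|_\infty^{-1},\qquad u_j=\hat s\hat M^{-1}\hat\pi_j.$$

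5. Choose $\phi_i$ for $i\in I$.
   - *Guided:* $\phi_i(x)=(1-x/(\hat s\theta_i))^{r_i}$, with $r_i$ given in Section 3.1.
   - *Blind:* $\phi_i(x)=f(\sigma\sqrt x)$, with $\sigma^2=4(1-\delta)\log|I|$.

6. Output
$$\hat\nu_k=\sum_{i\notin I}\tilde\pi_i(k)+\sum_{i\in I}\big(\tfrac12+T_i(\phi_i)\big),$$
with the second sum truncated to $[0,|I|]$. If a step is undefined, set that sum to $0$.

The ratio $U_{it}/(t-1)!$ is the coefficient of $wz^{t-1}$ in $\prod_{j\in J}[1+(za_j+wb_j)A_{ij}]$. So, given the Taylor coefficients of $f$, the algorithm uses polynomially many arithmetic operations.

## 3 Main results

Fix $K\ge2$, a constant $c_0\in(0,1/K)$ and a large constant $C_0$. We assume
$$\max_i\theta_i^2\le c_0/4,\qquad F_n(c_0)\le1-c_0,\qquad D\ge L^{C_0}.\tag{3.1}$$
The class of $(\Pi,P)$ attached to a degree vector $\theta$ is defined by
$$\begin{gathered}c_0\le P_{kl}\le1/c_0,\qquad\|P^{-1}\|\le1/c_0,\qquad\Pi'\Theta\Pi\succeq c_0V I_K,\\ \text{each community has a pure node with }\theta_i\ge c_0\bar\theta.\end{gathered}\tag{3.2}$$

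Call a fixed $P$ satisfying these bounds *balanced* if $Pq=\varrho\mathbf 1$ for a number $\varrho$ and a probability vector $q$ whose entries exceed $c_0$. An example is $P^*=(I_K+\mathbf 1\mathbf 1')/2$. The *balanced class* of $P$ consists of the pairs in (3.2) with this $P$ and $\|\Pi'\theta/V-q\|\le1/L$. In this class node $i$ has expected degree $(1+o(1))\varrho\lambda_i$, whatever its membership.

### 3.1 Degree parameters known approximately

With the convention $0^0=1$, define
$$\Psi(\eta)=\max_{r=0,1,2,\dots}\ \sup_{0<s\le1}\ \min\Big\{N(s)\eta^r,\ \sqrt{N(s)/s^{r+1}}\Big\}.\tag{3.3}$$
Let $\xi_n=\sqrt{L/D}$ in the mixed model and $\xi_n=\sqrt{L/(nD)}$ in the pure model.

**Theorem 3.1.** *Suppose (3.1) holds and $0\le\eta\le n^{-\kappa_0}$ for a constant $\kappa_0>0$. In both models, for large $n$,*
$$c\,\Psi(\eta)-C\sqrt N\ \le\ R(\mathcal T_\eta)\ \le\ C\Big\{L\,\Psi(\eta)+\Big(\sum_{\lambda_i>1}\lambda_i^{-1}\Big)^{1/2}+n\xi_n\Big\}.$$

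The guided estimator attains the upper bound with the following orders. If $\lambda_i\le1$, then $r_i$ is the least $r\ge0$ with $N(\lambda_i)\eta^r\le\Psi(\eta)$. Otherwise $r_i=\bar r:=\lceil1/\kappa_0\rceil$. Since $\Psi(\eta)\ge\sqrt N$, we always have $r_i\le\bar r$.

### 3.2 Only the degree profile known

Put $m=N(1/L)$. We now ask that the lower tail of $F_n$ be populated and have no gaps. For constants $c,C,\beta>0$,
$$N\ge n^c,\qquad N(t)\le C(tL)^\beta m\quad\text{for }t\ge1/L,\tag{3.4}$$
$$N(t)-N(s)\asymp\frac{t-s}t\,N(t)\quad\text{for }0\le s<t\le L^6,\ \ t-s\ge L^{-2}.\tag{3.5}$$
Condition (3.5) implies $cN(t)\le N(t/2)\le(1-c)N(t)$ for $CL^{-2}\le t\le L^6$.

For a balanced $P$, define
$$\Phi_n=\inf_{f\in\mathcal B_1,\ f(0)=1}\Big\{n\int\big|f\big(2\sqrt{\varrho Dt\log N}\big)\big|\,dF_n(t)+\|f\|_\infty\Big\}.$$
The term $\|f\|_\infty$ only prevents $f$ from vanishing at all of the finitely many atoms.

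**Theorem 3.2.** *Suppose (3.1), (3.4) and (3.5) hold, with $\beta<1/2$ in the mixed model. Let $g$ and then $C_0$ be large enough in terms of $\beta$.*

*(i) $R(\mathcal T_{\rm perm})\asymp m=nF_n\big(1/(D\log n)\big)$. The blind estimator, with any fixed $f$ and $\delta$, attains this order.*

*(ii) Over the balanced class of $P$, $R(\mathcal T_{\rm perm})=\big(\tfrac12+o(1)\big)\Phi_n$.*

The proof uses the following lemma, proved in Appendix A. Write $x_i=2\sqrt{\varrho\lambda_i\log N}$.

**Lemma 3.1.** *Assume (3.4)–(3.5). Every subsequence has a further subsequence along which $m^{-1}\sum_i\delta_{x_i}$ converges vaguely to a measure $\rho$, and*
$$\Phi_n/m\to\mathcal E:=\inf_{f\in\mathcal S}\int|f|\,d\rho\in(0,\infty).$$
*Along it, for every $\delta>0$ there are $f_\delta\in\mathcal S$ and $\varepsilon\in(0,1/2)$ such that, for large $n$:*

*(a) $\sum_i|f_\delta(x_i)|\le(\mathcal E+\delta)m$;*

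*(b) $(\mathcal E-\delta)m|f(0)|\le\sum_i|f(x_i)|+\|f\|_\infty$ for all $f\in\mathcal B_{1+3\varepsilon}$.*

**Example 1 (Rates for a Gamma profile).** Let $\theta_i$ be proportional to the $i/(n+1)$ quantile of a Gamma law with shape $\alpha<1$, and let $L^{C_0}\le D\le n^{1-c}$. Then $N\asymp nD^{-\alpha}$, and $N(s)=(1+o(1))Ns^\alpha+O(1)$ for $s\le L^6$. Our conditions on $\theta$ hold with $\beta=\alpha$ and $c_0$ small.

The two terms in (3.3) cross where $s^{r+1+\alpha}N\eta^{2r}\asymp1$. Orders with $N\eta^{2r}<1$ contribute at most $\sqrt N$ and never attain the maximum. Therefore $\Psi(N^{-\kappa})\asymp N^{\gamma(\kappa)}$ and $\Psi(0)\asymp N^{1/(1+\alpha)}$. In the pure model the other terms of Theorem 3.1 are $O(\sqrt{NL})$. This gives the table in Section 1.1.

In the mixed model with $\alpha<1/2$, the third row is unchanged. The upper bounds in the first two rows gain the term $n\xi_n\asymp ND^{\alpha-1/2}\sqrt L$, which is absorbed when $D\ge n^{2\alpha/(1-\alpha)}$. Whenever $D$ is a power of $n$, the price of not knowing $\theta$ is a power of $n$.

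**Example 2 (The constant).** In Example 1, $\rho[0,x]$ is proportional to $x^{2\alpha}$. In a balanced class, the expected number of isolated nodes is $N_0\sim\Gamma(1+\alpha)\varrho^{-\alpha}N$. Theorem 3.2(ii) becomes
$$R(\mathcal T_{\rm perm})\sim\frac{\mathcal E_\alpha}{2\cdot4^\alpha\,\Gamma(1+\alpha)}\cdot\frac{N_0}{(\log N_0)^\alpha},\qquad\mathcal E_\alpha=\inf_{f\in\mathcal S}\int_0^\infty|f(x)|\,d(x^{2\alpha}).$$
The constant depends on neither $K$ nor $P$.

For $\alpha=1/2$ we have $\mathcal E_{1/2}=\pi/(2\mathscr C)$. Here $\mathscr C=0.54092\ldots$ is the best constant in $|f(0)|\le\mathscr C\|f\|_{L^1(\mathbb R)}$ for entire functions of type $\pi$ (Hörmander and Bernhardsson, 1993; Bondarenko et al., 2025). In the pure model the minimax risk is then $(0.819\ldots+o(1))\,N_0/\sqrt{\log N_0}$.

## 4 Proofs of the upper bounds

### 4.1 The pilot estimates and the marks

We use Theorem 3.2 of Ke and Wang (2022) for fixed $K$. Let $H_0$ be diagonal, with $i$th entry the expected degree of node $i$ plus the expected average degree. Let $G=K\Pi'\Theta H_0^{-1}\Theta\Pi$. The theorem has the following hypotheses:

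- $\|G\|$ and $\|G^{-1}\|$ are bounded, $\min_k(\Pi'\theta)_k\ge cV$, and $L/D\to0$;
- the eigenvalues of $PG$ are bounded away from zero, its Perron root is separated from the other eigenvalues, and its Perron vector has comparable entries;
- each community has a pure node with $\theta_i\ge c\bar\theta$.

Its conclusion is that MSL, with a small enough trimming constant, satisfies with probability $1-o(n^{-3})$, up to one permutation of the communities,
$$\|\tilde\pi_i-\pi_i\|_1\le C\,\mathrm{err}_i\ \text{ for all }i,\qquad\mathrm{err}_i=\min\big\{1,\sqrt{L/(\lambda_i\wedge D)}\big\}.\tag{4.1}$$

The hypotheses follow from (3.1)–(3.2). Indeed $H_0(i,i)\asymp\lambda_i+D$, and the nodes with $\theta_i<c_0\bar\theta/2$ have total weight at most $c_0V/2$. Hence $cI_K\preceq G\preceq CI_K$. All entries of $PG$ are then of order one, so Perron's theorem and compactness give the rest.

In the pure model, rounding makes the error zero when $\lambda_i\ge L^2$. The next lemma is proved in Appendix B.

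**Lemma 4.1.** *Let $J$ be a nonrandom set with $|J|\ge c_0n/2$, $\theta(J^c)\le c_0V/2$ and $\min_J\lambda_j\ge L^2$. Suppose it contains, for each community, a pure node with $\theta_j\ge c_0\bar\theta/2$. With probability $1-O(n^{-3})$, we have $\hat s\asymp V$, $\|u_j\|\le C$, and for all $i\notin J$,*
$$\sum_{j\in J}\Omega_{ij}u_j=\hat s\theta_i\big(\pi_i+O(\xi_n)\big),\qquad\sum_{j\in J}\Omega_{ij}a_j^2\le(1+C\xi_n)\hat s\theta_i.\tag{4.2}$$
*This event depends only on $A_J$. On it and (4.1), Step 3 matches the labels correctly. In a balanced class with $\theta(J^c)=o(V)$, also $\hat s=(\varrho+o(1))V$.*

In particular $\mu_i=\hat s\theta_i(1+O(\xi_n))$ and $y_i/\mu_i=\pi_i(k)-\frac12+O(\xi_n)$.

### 4.2 Bias and variance at one node

We fix the marks and drop the index $i$. Thus the $A_j$ are independent Bernoulli($\Omega_j$) variables, $|a_j|,|b_j|\le C$ and $\sum_j\Omega_j\le C\mu$. Put $\Omega_*=\max_j\Omega_j$.

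**Lemma 4.2.** *(a) Let $\phi(x)=(1-x/\mu^0)^r$, with $\mu^0\asymp\mu$ and $1\le r\le\bar r$. Then*
$$|\mathbb ET-y\psi(\mu)|\le C\Omega_*/\mu,\qquad\operatorname{Var}T\le C(\mu^{-1}+\mu^{-r}).$$

*(b) Let $\phi(x)=f(\sigma\sqrt x)$, with $f\in\mathcal S$ fixed and $1\le\sigma^2\le1/\Omega_*$. Suppose $\sum_j\Omega_ja_j^2\le(1+o(1))\mu$. For each fixed $\delta>0$,*
$$|\mathbb ET-y\psi(\mu)|\le C\sigma^4(1+\mu)\Omega_*,\qquad\mathbb ET^2\le C\sigma^4(1+\mu)^2e^{(1+\delta)\sigma^2/4}.$$

*Proof.* (a) We have $|\psi_t|\le C\mu^{-t}$ for $t\le r$, and $\psi_t=0$ otherwise. Removing the tuples with a repeated index gives $\mathbb EU_t=y\mu^{t-1}+O(\Omega_*\mu^{t-1})$. Only pairs of tuples sharing $l\ge1$ indices contribute to the variance, so $\operatorname{Var}U_t\le C\sum_{l=1}^t\mu^{2t-l}$. Both claims follow.

(b) The function $(1-f(x))/x^2$ lies in $\mathcal B_1$. For complex $w$,
$$|w^2-\mu|^2=(|w|^2-\mu)^2+4\mu(\operatorname{Im}w)^2\ge4\mu(\operatorname{Im}w)^2.$$
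Put $\omega=\sigma/(2\sqrt\mu)$. By (1.2), $|\psi(\mu+\zeta)|\le C\sigma^2e^{\omega|\zeta|}$ for all complex $\zeta$. Cauchy's estimate then gives $|\psi^{(t)}(\mu)|\le C\sigma^2\sqrt{t+1}\,\omega^t$.

Fix a small $\varepsilon>0$. The series $\mathcal K(z)=\sum_{t\ge0}\psi^{(t)}(\mu)z^{-t}$ is bounded by $C\sigma^2$ on the circle $|z|=(1+\varepsilon)\omega$. Let $\langle G\rangle$ be the average of $\mathcal KG$ over this circle. Then $\langle1\rangle=\psi(\mu)$, and Taylor's formula gives $\langle z^te^{-\mu z}\rangle=\psi^{(t)}(0)$.

Define
$$c_j=za_j+wb_j,\qquad Z(z,w)=\prod_j(1+c_jA_j)e^{-c_j\Omega_j}.$$
Then $e^{wy}Z=e^{-\mu z}\prod_j(1+c_jA_j)$. Differentiating at $w=0$ and using the last paragraph of Section 2.2, we get
$$T=\big\langle\,yZ(z,0)+\partial_wZ(z,0)\,\big\rangle.\tag{4.3}$$

For $z$ on the circle and $|w|\le\varepsilon\omega$, we have $\sum_j\Omega_j|c_j|^2\le(1+C\varepsilon)\sigma^2/4$. Hence
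$$\mathbb E|Z|^2=\prod_j\big[1+\Omega_j(2\operatorname{Re}c_j+|c_j|^2)\big]e^{-2\Omega_j\operatorname{Re}c_j}\le e^{(1+C\varepsilon)\sigma^2/4}.$$
Also $\sum_j|c_j\Omega_j|^2\le C\sigma^2\Omega_*\le C$, so
$$|\mathbb EZ-1|=\Big|\prod_j(1+c_j\Omega_j)e^{-c_j\Omega_j}-1\Big|\le C\sigma^2\Omega_*.$$
Insert these bounds in (4.3), using Cauchy's formula on $|w|=\varepsilon\omega$ for the derivative. Since $|y|+1/\omega\le C(1+\mu)$, both claims follow for small $\varepsilon$. ∎

### 4.3 The upper bound in Theorem 3.1

Let the true degree vector be $\theta'\in\mathcal T_\eta$. Lemma 4.1 applies to $\theta'$ and the guided $J$. The loss is at most $n$, so events of probability $O(n^{-3})$ are negligible. By (4.1), the nodes of $J$ contribute $O(n\xi_n)$.

Condition on $A_J$. The $T_i$, $i\in I$, are then independent. We have $|1-\mu_i/(\hat s\theta_i)|\le\eta+C\xi_n$ and $\Omega_*/\mu_i\le C/V\le C\xi_n$. By Lemma 4.2(a), node $i$ has bias at most $C(\eta^{r_i}+\xi_n)$. This also holds when $r_i=0$, in which case $T_i=0$.

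Write $\Psi=\Psi(\eta)$ and suppose $\lambda_i\le1$. By definition, $\eta^{r_i}\le\Psi/N(\lambda_i)$. If $r_i\ge1$, then $N(\lambda_i)\eta^{r_i-1}>\Psi$, so (3.3) forces $\lambda_i^{-r_i}\le\Psi^2/N(\lambda_i)$. Since $\sum_i1/N(\lambda_i)\le1+L$, these nodes have total bias $O(L\Psi+n\xi_n)$ and total variance $O(L\Psi^2)$.

The other nodes of $I$ have total bias $O(1+n\xi_n)$ and total variance $O(\sum_{\lambda_i>1}\lambda_i^{-1})$. Finally, $n\xi_n\ge1$, and truncation can only reduce the error. ∎

### 4.4 The upper bounds in Theorem 3.2

*Screening.* Chernoff bounds show that the following hold with probability $1-O(n^{-3})$. First, $|I_0|\le2n/\Lambda$ and $\theta(I_0)\asymp V/\Lambda$, and $I_0$ contains at most half of the nodes with $\lambda_i\le1$. Second, since node $i$ expects about $\lambda_i/\Lambda$ neighbors in $I_0$,
$$\lambda_i\le C\Lambda^2\ \text{ on }I,\qquad\lambda_j\ge c\Lambda^2\ \text{ on }J.$$
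Thus $N/2\le|I|\le Cm(L\Lambda^2)^\beta$ and $\theta(I)\le C\Lambda^2V/D=o(V)$.

Given $I_0$ and its incident edges, the edges within $J$ and those between $I$ and $J$ keep their original independent laws. So Lemma 4.1 applies conditionally, provided $J$ contains the required pure nodes.

In the pure model this is automatic, because each community has weight at least $c_0V/2$ in $J$. In the mixed model it fails only if one of $K$ given nodes falls in $I_0$, which has probability at most $K/\Lambda$. The error on $I$ is at most $|I|$, so this event adds at most $CmL^\beta\Lambda^{2\beta-1}=o(m)$ to the risk.

*Nodes outside $I$.* Consider the mixed model. Markov's inequality and (3.4) give $n\le2N(2D)\le Cm(DL)^\beta$. Summing over dyadic ranges of $\lambda_i$, for $t\ge1$,
$$\sum_{\lambda_i>t}\mathrm{err}_i\le CmL^{\beta+1/2}\big(t^{\beta-1/2}+D^{\beta-1/2}\big).$$
Hence $J$ contributes $o(m)$. The set $I_0$ contributes $C\Lambda^{-1}\sum_i\mathrm{err}_i\le CmL/\Lambda=o(m)$ in expectation. In the pure model, $J$ contributes nothing and $I_0$ contributes at most $N(L^2)/\Lambda=o(m)$.

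*Nodes in $I$.* Here $\Omega_*\le C\Lambda^2/V\le L^Cn^{-1/2}$. By Lemma 4.2(b), the total conditional variance is at most $L^C|I|^{2-\delta^2}$, which is $o(m^2)$ by (3.4). The total bias is at most
$$\tfrac12\sum_{i\in I}|f(\sigma\sqrt{\mu_i})|+C|I|\big(\xi_n+L^Cn^{-1/2}\big)=\tfrac12\sum_{i\in I}|f(\sigma\sqrt{\mu_i})|+o(m).$$
Since $\sigma^2\mu_i\asymp L\lambda_i$ and $f$ decays rapidly, (3.4) bounds the last sum by $Cm$. This proves the upper bound in (i).

In a balanced class, $\sigma\sqrt{\mu_i}=(\sqrt{1-\delta}+o(1))x_i$ uniformly in $i$. For $\delta\le1/2$, the rapid decay of $f'$ and (3.4) give
$$\sum_{i\in I}|f(\sigma\sqrt{\mu_i})|\le\sum_i|f(x_i)|+C_f(\delta+o(1))m.$$
Along a subsequence from Lemma 3.1, choose $f$ by part (a), and then choose the tuning parameter $\delta$ small. This gives $R\le(\mathcal E/2+o(1))m$, and hence the upper bound in (ii). ∎

## 5 Least-favorable configurations and proofs of the lower bounds

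All our configurations are pure and balanced, so they serve for both models. For Theorems 3.1 and 3.2(i), take $P=P^*$. Order the communities so that $q_1$ is the largest entry of $q$.

We randomize only a low-degree set $I$. Node $i\in I$ gets a degree parameter $\theta_i'$ and a sign $z_i$. It belongs to community 1 if $z_i=1$, and to community 2 if $z_i=-1$.

### 5.1 From the network to independent counts

Given $(\theta',z)$, let $d_i\sim\mathrm{Poisson}(\varrho V\theta_i')$ be independent. The *reduced data* are $(d_i,\,z_i1\{d_i>0\})_{i\in I}$.

**Lemma 5.1.** *Let $I,I'$ be disjoint sets with $\lambda_i\le L^5$ on $I$ and $\lambda_i\le L^6$ on $I'$. Suppose $|I'|\ge2|I|$ and $|I'|$ exceeds a large constant. Consider two priors on $(\theta_i',z_i)_{i\in I}$ with $V\theta_i'\le2L^5$, such that:*

*(i) under both, $\sum_I\theta_i'z_i$ and $\sum_I(\theta_i'-\theta_i)$ tend to $0$ in probability;*

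*(ii) $\sum_Iz_i$ has means $\Delta$ and $-\Delta$, respectively, and variance at most $|I|$;*

*(iii) the two laws of the reduced data are within total variation distance $\tau$.*

*Put $\theta_i'=\theta_i$ outside $I$. If $\theta'\in\mathcal T$ almost surely, then over the pure balanced class,*
$$R(\mathcal T)\ge(1-\tau-o(1))\Delta/2-\sqrt{|I|}.$$

*Proof.* **Step 1: the other nodes.** Put $I'$ in community 1. Let $W=(I\cup I')^c$, and define proportions $w_k$ by
$$w_k\theta(W)=q_kV-\tfrac12\theta(I)1\{k\le2\}-\theta(I')1\{k=1\}.$$
Then $w_k=q_k+O(|I'|L^6/(nD))$.

Sort $W$ by $\theta_i$. Assign its nodes so that every initial segment, of length $t$ say, has $w_kt+O(1)$ nodes in community $k$. Such an assignment exists (Tijdeman, 1980). By summation by parts, community $k$ receives weight $w_k\theta(W)+O(1)$ from $W$. Therefore
$$\Pi'\theta'=qV+O\Big(1+\Big|\sum_I\theta_i'z_i\Big|+\Big|\sum_I(\theta_i'-\theta_i)\Big|\Big).\tag{5.1}$$
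The error is always $O(1+VL^5/D)$, so every configuration lies in the balanced class.

Moreover $\nu_1-\nu_k\ge|I'|-|I|-o(|I'|)-O(1)>0$ for $k\ne1$. The loss is thus at least $|\max_k\hat\nu_k-\nu_1|$, and $\nu_1$ is a constant plus $\frac12\sum_Iz_i$.

By (ii) and Le Cam's inequality, it now suffices to show that the two laws of $A$ are within total variation distance $\tau+o(1)$. We show that, up to $o(1)$, $A$ can be generated from the reduced data by a rule that does not involve $(\theta',z)$. Fix $(\theta',z)$. By (i), we may assume that the error in (5.1) is $O(1)$.

**Step 2: Poisson edges.** For each pair meeting $I$, replace $A_{ij}$ by $1\{X_{ij}>0\}$, where $X_{ij}\sim\mathrm{Poisson}(\Omega_{ij})$. For $p\le1/2$, the $\chi^2$-divergence of Bernoulli$(1-e^{-p})$ from Bernoulli$(p)$ is at most $p^3$. The replacement costs $o(1)$ in total variation, because
$$\sum_{i\in I}\sum_j\Omega_{ij}^3\le CV\sum_I\theta_i'^3\le CL^{15}/D\to0.$$

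Add unobserved loops $X_{ii}\sim\mathrm{Poisson}(\theta_i'^2/2)$ for $i\in I$. Let $d_i^*$ be the degree of $i$ in $X$, with loops counted twice. The probability of $X$ is proportional to $\prod_I\theta_i'^{\,d_i^*}$ times a second factor. That factor involves only the parameters outside $I$ and the signs of the nodes with $d_i^*>0$. So $A$ can be generated from $(d_i^*,z_i1\{d_i^*>0\})_{i\in I}$ by a fixed rule.

**Step 3: the degrees.** It remains to compare $d^*$ with $d$. Let $t_\pm$ be the total of $\theta_i'$ over the nodes of $I$ with sign $\pm$. Let $D_\pm$ be the corresponding totals of $d_i^*$.

We may generate $X$ by first drawing the numbers of edges between and within the two sign classes and $I^c$. Each end is then attached independently to a node of its class, with probability proportional to $\theta_i'$. Given $(D_+,D_-)$, the vector $d^*$ thus consists of two independent multinomials, exactly as $d$ does given its totals. So we need only compare $(D_+,D_-)$ with independent Poisson variables of means $m_\pm=\varrho Vt_\pm$.

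Write $D_\pm=D_\pm^{\rm out}+D_\pm^{\rm in}$, separating edges that leave $I$ from edges within $I$. The $D_\pm^{\rm out}$ are independent Poisson variables, and they are independent of $(D_+^{\rm in},D_-^{\rm in})$. Since $t_++t_-=o(V)$, (5.1) gives
$$\mathbb ED_\pm^{\rm in}+\operatorname{Var}D_\pm^{\rm in}=o(m_\pm),\qquad|\mathbb ED_\pm-m_\pm|=O(t_\pm)=o(\sqrt{m_\pm}).$$

Condition on $(D_+^{\rm in},D_-^{\rm in})$ and pass to a subsequence. If $m_+\to\infty$, the local limit theorem shows that the shifted Poisson law of $D_+$ is within $o_P(1)$ of Poisson$(m_+)$. If $m_+$ is bounded, then $D_+^{\rm in}=0$ with probability $1-o(1)$, and the same conclusion holds. The argument for $D_-$ is identical. ∎

In both applications below, the two sums in (i) have variance $O(nL^{10}/V^2)=o(1)$. So only their means need checking.

### 5.2 The lower bound in Theorem 3.1

We may assume $\Psi(\eta)>C'\sqrt N$ for a large constant $C'$. Choose $(r,s)$ for which the minimum in (3.3) is at least $\Psi(\eta)/2$. Then $r\le\bar r$, $s$ is below a small constant, and $N(s)$ is large. Let $I$ consist of $\lfloor N(s)/3\rfloor$ of the nodes with $\lambda_i\le s$, and let $I'$ consist of the others.

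Put $\ell_i=\varrho\lambda_i$ and $t_j=1+\eta(2j-r)/r$ for $0\le j\le r$, with $t_0=1$ if $r=0$. Independently for each $i\in I$, draw $t$ uniformly from these points and set $\theta_i'=t\theta_i$. Then draw $z_i$ with mean $\pm h_i(t)$, where
$$h_i(t_j)=\zeta(-1)^j\binom rj\frac{e^{\ell_it_j}}{t_j},\qquad\zeta=c\min\Big\{1,\big(N(s)s^{r+1}\eta^{2r}\big)^{-1/2}\Big\}.$$
For small $c$ we have $|h_i|\le1$.

For $r\ge1$ and smooth $G$, the sum $\sum_j(-1)^j\binom rjG(t_j)$ equals $(-2\eta/r)^rG^{(r)}(t^*)$ for some $t^*\in[t_0,t_r]$. For $r=0$ it is $G(1)$.

Take $G(t)=e^{\ell_it}/t$, whose $r$th derivative is $(-1)^rr!\,t^{-r-1}+O(\ell_i^{r+1})$. Since $s$ is small, $\mathbb Eh_i\ge c\zeta\eta^r$. Thus $\Delta\ge c\zeta N(s)\eta^r\ge c\Psi(\eta)$.

Next take $G(t)=t^{v-1}$. This shows that $\mathbb E[h_i(t)p_v(\ell_it)]$ vanishes for $1\le v\le r$, and is at most $C\zeta\eta^rv^r(2\ell_i)^v/v!$ in absolute value for $v>r$. The reduced data of node $i$ therefore have $\chi^2$-divergence
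$$\sum_{v>r}\frac{(\mathbb E[h_i(t)p_v(\ell_it)])^2}{\mathbb Ep_v(\ell_it)}\le C\zeta^2\eta^{2r}s^{r+1}$$
from their law under $h_i=0$. By independence, (iii) holds with $\tau=1/2$ when the constant in $\zeta$ is small.

Finally $\mathbb E\theta_i'=\theta_i$, and $\ell_it=\sum_vvp_v(\ell_it)$. Hence
$$\Big|\mathbb E\sum_I\theta_i'z_i\Big|\le CV^{-1}\zeta N(s)\eta^rs^{r+1}\le C\sqrt n/V\to0.$$
Lemma 5.1 completes the proof. ∎

### 5.3 The lower bounds in Theorem 3.2

Work along a subsequence from Lemma 3.1. Fix $\delta\in(0,\mathcal E)$ and put $E=(\mathcal E-\delta)m$. Let $I=\{i:\lambda_i\le L^5\}$ and $I'=\{i:L^5<\lambda_i\le L^6\}$. By (3.4)–(3.5), $|I|=o(|I'|)$ and $\sqrt{|I|}=o(m)$.

**The priors.** By Lemma 3.1(b) and the Hahn–Banach theorem, there is $h^0\in[-1,1]^n$ with
$$\Big|\sum_ih_i^0f(x_i)-Ef(0)\Big|\le\|f\|_\infty,\qquad f\in\mathcal B_{1+3\varepsilon}.$$
Put $h_i=h_i^0\,\chi(\varepsilon x_i)\chi_n(x_i)1\{\lambda_i\le L^4\}$. Note that $\lambda_i>L^4$ implies $x_i\ge L^{9/4}$. So every even real entire $f$ of type at most $1+\varepsilon$ satisfies
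$$\Big|\sum_ih_if(x_i)-Ef(0)\Big|\le2\sup_x|f(x)\chi(\varepsilon x)|.\tag{5.2}$$
By (3.4) and the decay of $\chi$,
$$\sum_i|h_i|(1+x_i^4)\le Cm.\tag{5.3}$$

Draw independent signs $z_i$, $i\in I$, with means $\pm h_i$. Then permute the pairs $(\theta_i,z_i)$ uniformly within $I$, so that $\theta'\in\mathcal T_{\rm perm}$. Taking $f=1$ in (5.2) gives $\Delta=E+O(1)$. Taking $f(x)=x^2$ gives $\sum_ih_i\theta_i\to0$, which verifies (i). It remains to prove (iii) with $\tau=o(1)$.

**The signs are nearly balanced at every positive degree.** Fix $v\ge1$ and let $G(y)=p_v(y^2)$. For real $y,t$,
$$|G(y+\mathrm it)|=e^{2t^2}p_v(y^2+t^2),\qquad\int_{\mathbb R}p_v(y^2+t^2)\,dy=\int_0^\infty\frac{p_v(u+t^2)}{\sqrt u}\,du\le3.$$
Shifting the contour by $|\omega|/4$ gives $|\hat G(\omega)|\le3e^{-\omega^2/8}$ for the Fourier transform.

Truncate $\hat G$ at $|\omega|=2(1+\varepsilon)\sqrt{\log N}$. This produces $f\in\mathcal B_{1+\varepsilon}$ with
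$$\sup_x\big|G\big(x/(2\sqrt{\log N})\big)-f(x)\big|\le CN^{-1/2-\varepsilon}.$$
Write $\ell_i=\varrho\lambda_i=x_i^2/(4\log N)$. Since $G(0)=0$, (5.2) and (5.3) yield
$$\Big|\sum_ih_ip_v(\ell_i)\Big|\le CN^{1/2-\varepsilon}\qquad\text{uniformly in }v\ge1.\tag{5.4}$$

**The reduced data.** Index the nodes as they were before the permutation. Put
$$H_v=\#\{i\in I:d_i=v\},\qquad Z_v=\sum_{d_i=v}z_i,\qquad Q_v^2=\Big(\sum_{d_i=v}h_i\Big)^2+\sum_{d_i=v}h_i^2.$$
The permuted reduced data are a random arrangement of a multiset determined by $(H_v)_{v\ge0}$ and $(Z_v)_{v\ge1}$. The vector $d$ is independent of $z$ and has the same law under both priors. Given $d$, the $Z_v$ are independent. We compare each with its law under $h=0$.

Consider one degree class, and drop the index $v$. Let $\mathsf e_t$ be the elementary symmetric polynomials over this class. The likelihood ratio of $Z$ is the symmetrization of $\prod_i(1\pm h_iz_i)$, namely $\sum_t\binom Ht^{-1}\mathsf e_t(\pm h)\mathsf e_t(z)$. Its terms are orthogonal, so the $\chi^2$-divergence is $\sum_{t=1}^H\mathsf e_t(h)^2/\binom Ht$.

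For complex $w$, we have $|\prod_i(1+wh_i)|\le\exp(|w|Q+|w|^2Q^2/2)$. Cauchy's estimate on $|w|=\sqrt t/Q$ gives $\mathsf e_t(h)^2\le(e^3Q^2/t)^t$. Since $\binom Ht\ge(H/t)^t$, the divergence is at most $\sum_{t\ge1}(e^3Q^2/H)^t$. It therefore suffices to show that
$$\sum_{v\ge1:\,H_v>0}Q_v^2/H_v\to0\quad\text{in probability}.\tag{5.5}$$

Put $v_0=2\varrho L^4$. With probability $1-o(1)$, no node with $h_i\ne0$ has $d_i>v_0$. For $1\le v\le v_0$, (3.5) supplies at least $cN/v$ nodes of $I$ with $\ell_i\in(v,v+1]$. Each has $d_i=v$ with probability at least $c/\sqrt v$. So with probability $1-o(1)$, $H_v\ge cN/v^2$ for all such $v$.

By independence,
$$\mathbb EQ_v^2\le\Big(\sum_ih_ip_v(\ell_i)\Big)^2+2\sum_ih_i^2p_v(\ell_i).$$
Using (5.4) and then (5.3),
$$\frac1N\sum_{v=1}^{v_0}v^2\,\mathbb EQ_v^2\le Cv_0^3N^{-2\varepsilon}+\frac2N\sum_ih_i^2(\ell_i+\ell_i^2)\le Cv_0^3N^{-2\varepsilon}+\frac{Cm}{NL}\to0.$$
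This proves (5.5). Lemma 5.1 now gives $R(\mathcal T_{\rm perm})\ge(\mathcal E-\delta-o(1))m/2$. Since $\delta$ is arbitrary and $\Phi_n/m\to\mathcal E>0$, both lower bounds follow. ∎

## 6 Discussions

For memberships, not knowing $\theta$ costs at most a logarithm. For community sizes it can cost a power of $n$. What matters is which node has which degree parameter: under the conditions of Theorem 3.2, knowing $F_n$ exactly gains only a constant factor. The reason is that the community composition of the periphery can oscillate as a function of $\theta_i$, in a way that the observed degrees do not reveal.

Our results have several limits. Theorem 3.1 leaves a logarithmic gap, and we have not shown that its two remainder terms are necessary. The exact constant is proved only for balanced classes. We also assume that $K$ is fixed, $P$ is well conditioned and the average degree is at least polylogarithmic. Networks with bounded average degree would need a different construction of the marks.

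## A Proof of Lemma 3.1

Let $\rho_n=m^{-1}\sum_i\delta_{x_i}$. Since $x_i^2\asymp L\lambda_i$, (3.4) gives $\rho_n[0,x]\le C(1+x)^{2\beta}$. So a subsequence converges vaguely to some $\rho$, and $\int|f|\,d\rho_n\to\int|f|\,d\rho$ for every $f\in\mathcal S$. As $m\to\infty$, this proves (a) and $\limsup\Phi_n/m\le\mathcal E<\infty$.

By (3.5), $\rho$ has no atom at $0$ and has a positive density of order $\rho[0,x]/x$. The values of this density at points within a factor two of each other are comparable. Condition (3.5) also gives
$$\rho_n[x+\tfrac18,x+\tfrac14]\ge c/(1+x),\qquad0\le x\le L^3.\tag{A.1}$$

Along any further subsequence, let $f_n\in\mathcal B_{1+o(1)}$ satisfy $f_n(0)=1$ and
$$\int|f_n|\,d\rho_n+\|f_n\|_\infty/m\to\mathcal E'<\infty.$$
We claim that $\mathcal E'\ge\mathcal E$ and $\mathcal E'>0$. Applied to near-minimizers of $\Phi_n$, the claim gives $\Phi_n/m\to\mathcal E>0$. It also gives (b), since a failure of (b) for every $\varepsilon$ would produce such a sequence with $\mathcal E'\le\mathcal E-\delta$.

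To prove the claim, put $g_n=f_n\chi_n$ and $G_n(x)=(g_n(x)-1)/x$. The function $G_n$ is odd, has type at most $2$ and vanishes at infinity. So $|G_n|$ attains its maximum at some $x^*\ge0$.

If $x^*>L^3$, then $|g_n(x^*)|\le1$ and $\|G_n\|_\infty\le2$. Otherwise, (1.2) gives $|G_n|\ge\|G_n\|_\infty/2$ on $[x^*,x^*+\frac14]$. Hence
$$|g_n|\ge c(1+x^*)\|G_n\|_\infty-1\quad\text{on }[x^*+\tfrac18,x^*+\tfrac14].$$
Since $\int|g_n|\,d\rho_n\le C$, (A.1) gives $\|G_n\|_\infty\le C$ in this case too.

Therefore $|g_n(z)|\le1+C|z|e^{(1+o(1))|\operatorname{Im}z|}$. A subsequence converges locally uniformly to an even entire $g_\infty$ of type at most $1$. This limit has $g_\infty(0)=1$ and at most linear growth on $\mathbb R$. Moreover $0<\int|g_\infty|\,d\rho\le\mathcal E'$.

For small $t>0$, the function $g_\infty((1-t)x)\chi(tx)$ belongs to $\mathcal S$. So $\mathcal E\le\int|g_\infty((1-t)x)|\,d\rho(x)$. As $t\downarrow0$ the integrand converges locally uniformly. The tails are uniformly small, because the density of $\rho$ is comparable at $x$ and $(1-t)x$. Thus $\mathcal E\le\int|g_\infty|\,d\rho\le\mathcal E'$. ∎

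## B Proof of Lemma 4.1

Put $S=\sum_{j\in J}\theta_j\pi_j\pi_j'$ and $M=SP$. Then $S\succeq(c_0V/2)I_K$, and all singular values of $S$ and $M$ are of order $V$. The subnetwork satisfies (3.2) with another constant. Its values of $\lambda_j$ and $D$ have the same orders as in the full network, so (4.1) holds for $\hat\Pi$.

*Mixed model.* We have $\theta_j\mathrm{err}_j\le\xi_n(\theta_j+\bar\theta)$, so $\sum_j\theta_j\mathrm{err}_j\le2\xi_nV$. Apply Bernstein's inequality to sums of edges weighted by the nonrandom quantities $\pi_l$, $\pi_j\pi_l'$ and $\mathrm{err}_l$. With probability $1-O(n^{-3})$,
$$B=SPS+O(\xi_nV^2),\qquad\sum_{l\in J}A_{jl}\hat\pi_l=\theta_j\big(M\pi_j+O(\xi_nV)\big)\ \text{ whenever }\theta_j\ge c\bar\theta.$$
The degree cutoff in Step 3 retains the given pure nodes, and it retains only nodes with $\theta_j\ge c\bar\theta$. Hence $\pi_{j_k}(k)=1-O(\xi_n)$. It follows that $Y=(M+O(\xi_nV))\Gamma$, where $\Gamma=\operatorname{diag}(\theta_{j_1},\dots,\theta_{j_K})$.

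*Pure model.* Here $\hat\pi_j=\pi_j$ on $J$, and $B=SPS+O(V\sqrt L)=SPS+O(\xi_nV^2)$. The same formula for $Y$ holds with the diagonal matrix $\Gamma=S$.

In both models $j_k$ is nearly pure and $\lambda_{j_k}\ge cD$, so (4.1) makes the label matching correct. Since $M'(SPS)^{-1}M=P$,
$$Y'B^{-1}Y=\Gamma\big(P+O(\xi_n)\big)\Gamma.$$
The unit diagonal of $P$ then gives $\hat M=M+O(\xi_nV)$. Thus $\hat s\asymp V$ and $\|u_j\|\le C$.

Next, $\sum_{j\in J}\Omega_{ij}\hat\pi_j=\theta_i(M+O(\xi_nV))\pi_i$, which gives the first part of (4.2). For the second part, note that
$$|a_j|\le\hat s\|\mathbf 1'\hat M^{-1}\|_\infty,\qquad\sum_{j\in J}\Omega_{ij}=\theta_i\mathbf 1'M\pi_i\le\theta_i\|\mathbf 1'M\|_\infty,$$
and use the definition of $\hat s$.

Finally, in a balanced class with $\theta(J^c)=o(V)$, we have $\mathbf 1'M=\varrho V\mathbf 1'+o(V)$. Hence $\mathbf 1'\hat M^{-1}=(\varrho V)^{-1}\mathbf 1'+o(1/V)$, and $\hat s=(\varrho+o(1))V$. ∎
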